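\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\one}{{\bm 1}}
\DeclareMathOperator{\col}{col}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{\LARGE \bf A Short Proof of Optimal Consensus for Integrator Chains with Unknown Control Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Tang's two theorems on optimal consensus for integrator chains with unknown control directions. The controllers are unchanged. As in the original, the local costs are strongly convex with Lipschitz gradients, and the digraph is strongly connected and weight-balanced. Both theorems follow from two elementary $L^2$ lemmas. The second theorem uses real-time gradients and assumes a small design parameter and a common control direction. For it, we replace a cited lemma on multiple Nussbaum gains by a direct argument about the largest gain. This shows that any Nussbaum function can be used, and that for $\theta^2\sin\theta$ and $\exp(\theta^2)\sin\theta$ the directions need not agree.
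\end{abstract}

\section{Introduction}

In an optimal consensus problem, agents with private cost functions must steer their outputs to the minimizer of the total cost while communicating only with their neighbors. For single integrators on weight-balanced digraphs, a primal-dual solution was given in \cite{gc}. High-order agents can be handled by running an optimization algorithm inside the controller, as an optimal signal generator, and making each agent track its output \cite{tdh,tw}.

When the sign of an agent's input gain is unknown, the classical remedy is a Nussbaum gain \cite{nussbaum,wb}. Tang \cite{tang} combined the two techniques for integrator chains of arbitrary orders. The main theorem there (Theorem~\ref{thm:main} below) establishes optimal consensus for arbitrary unknown signs, provided each agent can evaluate its gradient at the generator state. A second theorem covers gradients measured only at the current output, for a small design parameter, equal signs, and a restricted class of Nussbaum functions.

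The proofs in \cite{tang} are the only ones we know for these theorems. They first establish exponential convergence of the generator through an orthogonal change of coordinates and estimates carried out in \cite{tw}. They continue with a Lyapunov matrix equation and further estimates for each agent, the Nussbaum argument, Barbalat's lemma, and a converging-input converging-state theorem. A similar Lyapunov--Barbalat analysis was later used for games in \cite{yxy}. With real-time gradients, the adaptive gains interact. Such interactions are usually handled by specially chosen Nussbaum functions \cite{ye,clrw,chen}, and \cite{tang} builds a composite Lyapunov function in order to apply Lemma~4.4 of \cite{chen}.

This paper makes two contributions. First, we prove both theorems without any of these auxiliary results. The adaptive gain is itself a squared $L^2$ norm, up to a constant, so we estimate every signal in that norm. The generator then needs one completed square, and each agent needs only the finite gain of a stable linear filter. Global existence, boundedness, and convergence come out of a single final step. Second, we never add up the agents' Nussbaum inequalities. We use only the inequality of the agent whose gain is currently largest, which reduces the case of many gains to that of one. This removes the restriction on the Nussbaum function from the second theorem.

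Several ingredients are known. The controllers, the tracking variables, and the use of a small parameter are from \cite{tang}. The idea of choosing a Lyapunov cross term so that only the symmetric part of the Laplacian survives is from \cite[Section~V-B]{gc}. The argument for a single gain goes back to \cite{nussbaum,wb}, and its input--output form is standard in high-gain adaptive control \cite{lt,ir}. For cascades, gains were treated one at a time through square integrability in \cite{yj}. The small-gain step and the passage from square integrability to convergence are textbook devices \cite{dv}.

Sections~\ref{sec:pre} and~\ref{sec:form} fix the notation and the problem. Section~\ref{sec:main} contains the proofs, Section~\ref{sec:ex} examines two standard Nussbaum functions, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\one$ for the all-one vector in $\R^N$. Dropping an agent index means stacking, as in $r=\col(r_1,\dots,r_N)$. For a continuous signal $x$, put
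\[
\|x\|_t=\Big(\int_0^t|x(\tau)|^2\,{\rm d}\tau\Big)^{1/2}.
\]
We use Young's convolution inequality in the form
\begin{equation}\label{eq:young}
\|H*x\|_t\le \|x\|_t\int_0^\infty|H(\tau)|\,{\rm d}\tau ,
\end{equation}
where $(H*x)(t)=\int_0^tH(t-\tau)x(\tau)\,{\rm d}\tau$.

A digraph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$ has the Laplacian $L$ given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, so $L\one=0$. It is weight-balanced if $\one^\top L=0$, and then
\[
Q(x)\triangleq x^\top Lx=\tfrac12\sum\nolimits_{i,j}a_{ij}(x_i-x_j)^2\ge0 .
\]
If it is also strongly connected, $Q$ vanishes only on multiples of $\one$. Hence
\begin{equation}\label{eq:gap}
Q(x)\ge\lambda_2|x|^2\quad\text{for } x\perp\one,
\end{equation}
where $\lambda_2>0$ is the second smallest eigenvalue of $(L+L^\top)/2$ (any positive number if $N=1$). In particular, $L$ maps $\one^\perp$ bijectively onto itself.

A smooth function $\Nb\colon\R\to\R$ is a \emph{Nussbaum function} if its primitive $\Phi(s)=\int_0^s\Nb(\theta)\,{\rm d}\theta$ satisfies
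\begin{equation}\label{eq:nussbaum}
\limsup_{s\to\infty}\frac{\Phi(s)}{s}=\infty,\qquad
\liminf_{s\to\infty}\frac{\Phi(s)}{s}=-\infty .
\end{equation}

\section{Problem Formulation}\label{sec:form}

The setting is that of \cite{tang}. The agents are
\begin{equation}\label{sys:agent}
y_i^{(n_i)}=b_iu_i,\qquad i=1,\dots,N,
\end{equation}
with scalar outputs $y_i$, scalar inputs $u_i$, orders $n_i\ge1$, and unknown constants $b_i\ne0$. Agent $i$ has a differentiable cost $f_i\colon\R\to\R$ and receives data from agent $j$ when $a_{ij}>0$.

\begin{ass}\label{ass:cost}
There are constants $\overline l\ge\underline l>0$ such that, for all $i$ and all $a\ne a'$,
\[
\underline l\le\frac{\nabla f_i(a)-\nabla f_i(a')}{a-a'}\le\overline l .
\]
\end{ass}

\begin{ass}\label{ass:graph}
The communication digraph is strongly connected and weight-balanced.
\end{ass}

Assumption~\ref{ass:cost} expresses strong convexity and Lipschitz continuity of the gradients. It gives $\sum_if_i$ a unique minimizer $y^\star$, at which $\sum_i\nabla f_i(y^\star)=0$. A controller \emph{solves the optimal consensus problem} if, from every initial state, the closed-loop solution exists on $[0,\infty)$, is bounded, and satisfies $y_i(t)\to y^\star$ for all $i$.

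\section{Main Result}\label{sec:main}

We first recall the controller of \cite{tang}. Fix $\epsilon>0$, a Nussbaum function $\Nb$, and Hurwitz polynomials $p_i(\lambda)=\sum_{\iota=1}^{n_i}k_{i\iota}\lambda^{\iota-1}$ with $k_{in_i}=1$. Define
\begin{align*}
x_i&=\col\big(y_i-r_i,\ \epsilon\dot y_i,\ \dots,\ \epsilon^{n_i-1}y_i^{(n_i-1)}\big),\\
\zeta_i&=\sum\nolimits_{\iota=1}^{n_i}k_{i\iota}x_{i\iota},
\end{align*}
so that $\zeta_i=x_i=y_i-r_i$ when $n_i=1$. With $\tilde f(r)=\sum_if_i(r_i)$, the controller is
\begin{align}
u_i&=\Nb(\theta_i)\zeta_i,\qquad \dot\theta_i=\zeta_i^2,\label{ctr:track}\\
\dot r&=-\alpha\big(\nabla\tilde f(r)+\delta\big)-\beta Lr-Lv,\quad
\dot v=\alpha\beta Lr .\label{ctr:gen}
\end{align}
The basic controller has $\delta=0$. The real-time controller has $\delta=\nabla\tilde f(y)-\nabla\tilde f(r)$, so that agent $i$ uses $\nabla f_i(y_i)$ in place of $\nabla f_i(r_i)$. We take any gains such that
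\begin{equation}\label{eq:gains}
\alpha>0,\qquad \rho\triangleq\frac\beta\alpha\ge6,\qquad
\rho>\frac{2\overline l^{\,2}}{\underline l\lambda_2}.
\end{equation}

Both closed loops have locally Lipschitz right-hand sides. Fix an initial state, and let $[0,T)$ be the maximal interval of existence. All estimates below are for $t\in[0,T)$. The letter $C$ denotes positive constants that do not depend on $t$. They may depend on all other data, including $\epsilon$ and the initial state.

We start with the generator \eqref{ctr:gen}. Since $\nabla\tilde f(y^\star\one)\perp\one$, there is a vector $v^\star$ with $Lv^\star=-\alpha\nabla\tilde f(y^\star\one)$. Adding a multiple of $\one$, we arrange that $\one^\top v^\star=\one^\top v(0)$. Put
\[
e=r-y^\star\one,\qquad w=(v-v^\star)/\alpha,\qquad \xi=\col(e,w),
\]
and $g=\nabla\tilde f(r)-\nabla\tilde f(y^\star\one)$. Then
\begin{equation}\label{sys:xi}
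\dot e=-\alpha(g+\delta+\rho Le+Lw),\qquad \dot w=\alpha\rho Le .
\end{equation}
Here $w\perp\one$ at all times, because $\one^\top L=0$. Assumption~\ref{ass:cost} gives $e^\top g\ge\underline l|e|^2$ and $|g|\le\overline l|e|$.

\begin{lem}\label{lem:gen}
Under Assumptions~\ref{ass:cost}--\ref{ass:graph} and \eqref{eq:gains},
\begin{equation}\label{eq:gen}
\|\xi\|_t+\|\dot r\|_t\le C+\gamma_1\|\delta\|_t ,
\end{equation}
where $\gamma_1>0$ depends only on $\alpha,\beta,L,\underline l,\overline l$.
\end{lem}
\begin{IEEEproof}
Let $V=(\rho|e|^2+4e^\top w+|w|^2)/(2\alpha)$, which is nonnegative since $\rho\ge4$. By \eqref{sys:xi}, $\dot V=-(\rho e+2w)^\top(g+\delta)-D$, where
\begin{align*}
D&=(\rho^2-2\rho)Q(e)+\rho(e^\top Lw+w^\top Le)+2Q(w)\\
&=\tfrac16Q(2\rho e+3w)+\tfrac13\rho(\rho-6)Q(e)+\tfrac12Q(w).
\end{align*}
Thus $D\ge\frac12\lambda_2|w|^2$ by \eqref{eq:gap}, and
\[
\dot V\le-\big(\rho\underline l|e|^2-2\overline l|e||w|+\tfrac12\lambda_2|w|^2\big)+(\rho+2)|\xi||\delta| .
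\]
By \eqref{eq:gains}, the quadratic form in parentheses has negative discriminant, so it is at least $\mu|\xi|^2$ for some $\mu>0$. Integration gives $\mu\|\xi\|_t^2\le V(0)+(\rho+2)\|\xi\|_t\|\delta\|_t$, whence
\[
\|\xi\|_t\le\sqrt{V(0)/\mu}+(\rho+2)\|\delta\|_t/\mu .
\]
Finally, \eqref{sys:xi} bounds $|\dot r|=|\dot e|$ by a fixed multiple of $|\xi|+|\delta|$.
\end{IEEEproof}

We turn to the agents. Let $Sx_i=\col(x_{i2},\dots,x_{in_i},0)$, and let $E_{\rm f}$ and $E_{\rm l}$ be the first and last unit vectors of the appropriate dimension. By \eqref{sys:agent} and the definition of $x_i$,
\begin{equation}\label{sys:x}
\epsilon\dot x_i=Sx_i-\epsilon\dot r_iE_{\rm f}+\epsilon^{n_i}b_iu_iE_{\rm l}.
\end{equation}

\begin{lem}\label{lem:agent}
Under \eqref{ctr:track}, every agent satisfies
\begin{align}
\|x_i\|_t&\le C+\gamma_2\big(\|\zeta_i\|_t+\epsilon\|\dot r_i\|_t\big),\label{eq:filter}\\
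-b_i\Phi(\theta_i(t))&\le C\big(1+\|\zeta_i\|_t^2+\|\dot r_i\|_t^2\big),\label{eq:energy}
\end{align}
where $\gamma_2\ge1$ depends only on $p_1,\dots,p_N$.
\end{lem}
\begin{IEEEproof}
If $n_i=1$, then $x_i=\zeta_i$ and \eqref{eq:filter} is trivial. Otherwise, let $z_i$ consist of the first $n_i-1$ entries of $x_i$. The last entry equals $\zeta_i-\sum_{\iota<n_i}k_{i\iota}x_{i\iota}$, so it suffices to bound $z_i$. Substituting this expression into \eqref{sys:x} gives
\[
\epsilon\dot z_i=A_iz_i+(\zeta_iE_{\rm l}-\epsilon\dot r_iE_{\rm f}),
\]
where $A_i$ is the companion matrix of $p_i$ and hence Hurwitz. The free response is square integrable. The impulse response $\epsilon^{-1}\exp(A_i\tau/\epsilon)$ has a finite $L^1$ norm that does not depend on $\epsilon$. So \eqref{eq:filter} follows from \eqref{eq:young}.

Next, \eqref{sys:x} gives $\dot\zeta_i=\epsilon^{n_i-1}b_iu_i+h_i$ with $|h_i|\le C(|x_i|+|\dot r_i|)$. Multiply by $\zeta_i$ and integrate, noting that $\zeta_iu_i=\frac{\rm d}{{\rm d}t}\Phi(\theta_i)$:
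\[
0\le\tfrac12\zeta_i(t)^2\le C+\epsilon^{n_i-1}b_i\Phi(\theta_i(t))+\|\zeta_i\|_t\|h_i\|_t .
\]
By \eqref{eq:filter}, $\|h_i\|_t\le C(1+\|\zeta_i\|_t+\|\dot r_i\|_t)$, which proves \eqref{eq:energy}.
\end{IEEEproof}

We can now prove the main theorem, \cite[Theorem~1]{tang}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:cost}--\ref{ass:graph} and \eqref{eq:gains} hold. For every $\epsilon>0$, every Nussbaum function, and all nonzero $b_1,\dots,b_N$, the controller \eqref{ctr:track}--\eqref{ctr:gen} with $\delta=0$ solves the optimal consensus problem for \eqref{sys:agent}.
\end{thm}
\begin{IEEEproof}
\emph{Step 1: the gains are bounded.} By Lemma~\ref{lem:gen}, $\xi$ and $\dot r$ are square integrable on $[0,T)$. Since $\|\zeta_i\|_t^2=\theta_i(t)-\theta_i(0)$, \eqref{eq:energy} gives a constant $C_0$ with
\[
-b_i\Phi(\theta_i(t))\le C_0(1+|\theta_i(t)|).
\]
By \eqref{eq:nussbaum}, some $s>\theta_i(0)$ has $-b_i\Phi(s)>C_0(1+|s|)$. So $\theta_i$ never takes the value $s$, and it stays in $[\theta_i(0),s)$. Hence $\zeta_i$ is square integrable on $[0,T)$, and so is $x_i$ by \eqref{eq:filter}.

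\emph{Step 2: conclusion.} We now know that $\theta$ is bounded and that $X=\col(\xi,x)$ is square integrable on $[0,T)$. The first fact gives $|u_i|\le C|x_i|$, so $|\dot X|\le C|X|$ by \eqref{sys:xi} and \eqref{sys:x}. Therefore $|X|^2$ has an integrable derivative, and it tends to a finite limit as $t\to T$. The closed-loop state is an affine function of $(X,\theta)$, so it is bounded and $T=\infty$. The limit of $|X|^2$ is zero because $|X|^2$ is integrable. In particular, $y_i-y^\star=x_{i1}+e_i\to0$.
\end{IEEEproof}

The same two lemmas handle real-time gradients. The next statement contains \cite[Theorem~2]{tang}; see Remark~\ref{rem:strength}.

\begin{thm}\label{thm:online}
Let Assumptions~\ref{ass:cost}--\ref{ass:graph} and \eqref{eq:gains} hold, and let $b_1,\dots,b_N$ have a common unknown sign. Put $\epsilon^\star=1/(\overline l\gamma_1\gamma_2)$. For every $\epsilon\in(0,\epsilon^\star)$ and every Nussbaum function, the controller \eqref{ctr:track}--\eqref{ctr:gen} with $\delta=\nabla\tilde f(y)-\nabla\tilde f(r)$ solves the optimal consensus problem for \eqref{sys:agent}.
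\end{thm}
\begin{IEEEproof}
By the triangle inequality in $\R^N$, \eqref{eq:filter} also holds for the stacked signals $x,\zeta,\dot r$. Since $|\delta|\le\overline l|x|$, \eqref{eq:gen} gives
\[
\|\xi\|_t+\|\dot r\|_t\le C+\big(\|\zeta\|_t+\epsilon\|\dot r\|_t\big)/\epsilon^\star .
\]
As $\epsilon<\epsilon^\star$, the last term can be absorbed on the left:
\begin{equation}\label{eq:small}
\|\xi\|_t+\|\dot r\|_t\le C(1+\|\zeta\|_t).
\end{equation}
Let $\Theta=\max\{0,\theta_1,\dots,\theta_N\}$, so that $\|\zeta\|_t^2\le C+N\Theta(t)$. By \eqref{eq:energy} and \eqref{eq:small}, there is a constant $C_0>0$ with
\begin{equation}\label{eq:max}
-b_i\Phi(\theta_i(t))\le C_0(1+\Theta(t))\quad\text{for all } i .
\end{equation}
Because the $b_i$ share a sign, \eqref{eq:nussbaum} provides one level $s>\Theta(0)$ with $-b_i\Phi(s)>C_0(1+s)$ for all $i$. If $\Theta(t)=s$ at some time, then $\theta_i(t)=s$ for some $i$, and this agent violates \eqref{eq:max}. By continuity, $\Theta<s$ on $[0,T)$.

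Thus $\theta$ is bounded and $\zeta$ is square integrable on $[0,T)$. So are $\xi$ and $x$, by \eqref{eq:small} and \eqref{eq:filter}. Since $|\delta|\le\overline l|X|$, Step~2 of the previous proof applies unchanged.
\end{IEEEproof}

\begin{rem}\label{rem:strength}
Both theorems of \cite{tang} are covered at full strength. The gains prescribed there satisfy $\alpha\ge\max\{1,2\overline l^{\,2}/(\underline l\lambda_2)\}$ and $\beta\ge6\alpha^2$, which imply \eqref{eq:gains}. Our threshold $\epsilon^\star$ is independent of the initial state, the $b_i$, and $\Nb$. Finally, let $\Phi_\pm(s)=\int_0^s\max\{\pm\Nb(\theta),0\}\,{\rm d}\theta$. The second theorem of \cite{tang} assumes, for both choices of sign,
\begin{equation}\label{eq:typeB}
\lim_{s\to\infty}\frac{\Phi_\pm(s)}{s}=\infty,\qquad
\limsup_{s\to\infty}\frac{\Phi_\pm(s)}{\Phi_\mp(s)}=\infty .
\end{equation}
This implies \eqref{eq:nussbaum}, since $\pm\Phi\ge\Phi_\pm/2$ wherever $\Phi_\pm\ge2\Phi_\mp$.
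\end{rem}

\begin{rem}\label{rem:mixed}
Theorem~\ref{thm:online} holds for arbitrary signs of the $b_i$ if there are sequences $s_m^+,s_m^-\to\infty$ with
\begin{equation}\label{eq:twosided}
\frac{\Phi(s_m^+)}{s_m^++s_m^-}\to\infty,\qquad
\frac{\Phi(s_m^-)}{s_m^++s_m^-}\to-\infty .
\end{equation}
Indeed, \eqref{eq:max} was derived without using the signs. Give agent $i$ the level $s_i=s_m^-$ if $b_i>0$, and $s_i=s_m^+$ if $b_i<0$. For large $m$, every $i$ has $s_i>\Theta(0)$ and $-b_i\Phi(s_i)>C_0(1+\max_js_j)$. At the first time some $\theta_i$ reached its level, we would have $\Theta\le\max_js_j$, contradicting \eqref{eq:max}. So $\theta$ is bounded, and the proof ends as before.
\end{rem}

\section{Examples}\label{sec:ex}

Simulations of these controllers can be found in \cite{tang}. Here we check that the two Nussbaum functions used there satisfy \eqref{eq:twosided} with $s_m^+=(2m-1)\pi$ and $s_m^-=2m\pi$. By Remark~\ref{rem:mixed}, Theorem~\ref{thm:online} then holds for them without a common sign.

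\emph{Example 1}. For $\Nb(\theta)=\theta^2\sin\theta$, we have
\[
\Phi(s)=(2-s^2)\cos s+2s\sin s-2 .
\]
Hence $\Phi(m\pi)=(-1)^{m-1}(m^2\pi^2-2)-2$, which gives \eqref{eq:twosided}. On the other hand, $\Phi_+-\Phi_-=O(s^2)$ while $\Phi_++\Phi_-$ grows like $s^3$. So $\Phi_+/\Phi_-\to1$ and \eqref{eq:typeB} fails. This function is therefore outside the scope of \cite[Theorem~2]{tang} even for equal signs.

\emph{Example 2}. For $\Nb(\theta)=\exp(\theta^2)\sin\theta$, let $c_m$ be the integral of $|\Nb|$ over $[(m-1)\pi,m\pi]$. A shift by $\pi$ shows that $c_{m+1}\ge2c_m$. Therefore
\[
(-1)^{m-1}\Phi(m\pi)=c_m-c_{m-1}+\dots\pm c_1\ge\tfrac12c_m\ge2^{m-2}c_1 ,
\]
and \eqref{eq:twosided} follows.

\section{Conclusion}\label{sec:con}

Both optimal consensus theorems of \cite{tang} follow from one $L^2$ lemma for the generator and one for the agents. For real-time gradients and small $\epsilon$, following the largest gain shows that every Nussbaum function works when the control directions agree, and that functions satisfying \eqref{eq:twosided} work for arbitrary directions. We have not determined whether every Nussbaum function works with real-time gradients and mixed directions.

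\end{document}
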